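# A short proof of the convergence theorems for inexact Hermitian and skew-Hermitian splitting iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Golub and Ng bounded the contraction factors of two inexact Hermitian/skew-Hermitian splitting iterations, IHSS(CG, Lanczos) and IHSS(CG, CGNE), for non-Hermitian positive definite linear systems. We give a short, self-contained proof of their two main convergence theorems, for every positive shift and with the original constants. The setting is that of their analysis: exact arithmetic, and unpreconditioned inner solvers applied to the true residuals. One Galerkin identity handles all the inner solvers, and one error recursion handles the outer step. The argument avoids a Euclidean-norm estimate for CG which the original proof uses and which we show to be false. For the shift that minimizes the standard bound for the exact iteration, the same recursion also sharpens the published error estimates.

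*AMS classification:* 65F10

*Keywords:* Hermitian/skew-Hermitian splitting; Inexact iterations; Conjugate gradient method; Lanczos method; Galerkin condition

## 1. Introduction

Our subject is the iterative solution of

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

when $A$ is positive definite but need not be Hermitian. Thus $A=H+S$, where $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$. For such systems Bai, Golub and Ng [1] introduced the *Hermitian/skew-Hermitian splitting* (HSS) method.

**The HSS iteration method.** Fix $\alpha>0$ and $x^{(0)}$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.2}$$

They proved convergence for every $\alpha>0$. They also analysed an inexact version (IHSS), assuming that the two systems are solved to given residual tolerances [1, Section 3]. In [2] they specified the inner solvers: conjugate gradients (CG) for the first system, and the Lanczos method of [6,10] or CG for the normal equations (CGNE) for the second. The main results, [2, Theorems 4.1 and 4.6], bound the contraction factors of these two methods. Finite-precision effects were later studied in [3].

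The purpose of this note is to prove those two theorems briefly and from first principles. The published proof of [2, Theorem 4.1], the only one we know, compares exact and inexact half-iterates through nine numbered relations and a long chain of norm estimates. It rests on four lemmas, three of them stated without proof. We keep its division of the error into an exact part and two inner errors, and simplify the rest by three observations.

- When the inner systems are written for the corrections, their initial errors are known at once. The comparisons between half-iterates become unnecessary.
- CG and Lanczos are the same Galerkin method applied to different matrices. The Lanczos constant in [2] is exactly what Céa's argument [5] gives with a Chebyshev polynomial, so no separate Lanczos theory is needed.
- It suffices to bound the CG error by the initial *residual*. The energy norm does this with precisely the constant required.

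The last observation also closes a gap, since the stronger CG estimate in [2, Lemma 3.2] is false (Example 5.1). The usual conversion of the energy estimate into a residual tolerance, for use in [1], would introduce an extra factor $\sqrt{\kappa(\alpha I+H)}$.

Section 2 defines the iterations and Section 3 proves two lemmas. Section 4 states the theorems, Section 5 gives examples concerning the statements in [2], and Section 6 concludes. The theorems are proved in the Appendix.

## 2. The IHSS iterations

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(\cdot)$ is the spectral condition number, and $x^*$ is the solution of (1.1). Put

$$P=\alpha I+H,\qquad N=\alpha I-H,\qquad Q=\alpha I+S,$$

so that

$$A=P-Q^*=Q-N. \tag{2.1}$$

Let $B$ have positive definite Hermitian part. The $m$th *Galerkin iterate* for the system $Bd=r$ is the unique vector $u$ with

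$$u\in\mathcal K_m=\operatorname{span}\{r,Br,\ldots,B^{m-1}r\},\qquad \operatorname{Re}\,v^*(r-Bu)=0\quad\text{for all }v\in\mathcal K_m. \tag{2.2}$$

Started from zero, CG computes this iterate when $B$ is Hermitian [7], and the Lanczos method computes it when $B=Q$ [6,10]. The CGNE iterate for $Qd=r$ is $Q^*u$, where $u$ is the CG iterate for the matrix $QQ^*$ and the right-hand side $r$.

The span in (2.2) may be real or complex, and our proofs cover both choices. For complex data, the Lanczos recurrence with real coefficients printed in [2] corresponds to the real span, with $\mathbb C^n$ regarded as $\mathbb R^{2n}$.

**The IHSS(CG, Lanczos) and IHSS(CG, CGNE) iteration methods.** Fix $\alpha>0$, $x^{(0)}$ and positive integers $\mu_k,\nu_k$. For $k=0,1,2,\ldots$:

1. Obtain $y$ from $\mu_k$ CG steps for $Py=b-Ax^{(k)}$, and set $x^{(k+\frac12)}=x^{(k)}+y$.
2. Obtain $z$ from $\nu_k$ Lanczos steps, respectively CGNE steps, for $Qz=b-Ax^{(k+\frac12)}$, and set $x^{(k+1)}=x^{(k+\frac12)}+z$.

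If stopping tests are used, $\mu_k$ and $\nu_k$ count the steps actually taken. These are the iterations analysed in [2, (8.1)–(8.3) and (8.10)–(8.12)]. Step 6 of the pseudocode in [2] replaces the second residual by $Q^*y$, which equals it only when the first solve is exact. Example 5.3 shows that [2, Theorem 4.1] requires the true residual.

## 3. Basic lemmas

Let $\beta=\|Q\|=\sqrt{\alpha^2+\|S\|^2}$. Since $S$ is skew-Hermitian, the matrix

$$Q^*Q=QQ^*=\alpha^2I-S^2=Q(2\alpha I-Q)$$

has its spectrum in $[\alpha^2,\beta^2]$. As in [2], we use the norms

$$|||v|||=\|Qv\|=\|Q^*v\|,\qquad |||X|||=\|QXQ^{-1}\|.$$

Let $[\lambda_-,\lambda_+]\subset(0,\infty)$ contain the spectrum of $H$, and define

$$\sigma=\max_{\lambda_-\le\lambda\le\lambda_+}\frac{|\alpha-\lambda|}{\alpha+\lambda}<1,\qquad c_h=\beta\|P^{-1}\|,\qquad c_s=\|N\|\,\|Q^{-1}\|.$$

The spectral theorem, the inequality $\beta\|Q^{-1}\|\ge1$ and (2.1) give

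$$\|NP^{-1}\|\le\sigma,\qquad \|N\|\le c_s\beta,\qquad \|AQ^{-1}\|,\ \|Q^{-1}A\|\le1+c_s,\qquad \|AP^{-1}\|\le1+c_h. \tag{3.1}$$

Finally, with $0^0=1$, put

$$\varphi_m(\kappa)=2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m,\qquad \sigma_h(m)=\varphi_m(\kappa(P)),$$

$$\sigma_s(m)=\begin{cases}\dfrac\beta\alpha\,\varphi_{\lfloor m/2\rfloor}(\beta^2/\alpha^2)&\text{for Lanczos},\\[2mm] \varphi_m(\beta^2/\alpha^2)&\text{for CGNE}.\end{cases}$$

Because $(\beta-\alpha)/(\beta+\alpha)=\|S\|^2/(\alpha+\beta)^2$, in the Lanczos case all these constants coincide with those of [2, Theorem 4.1].

The estimates in the first lemma are classical [7,10]. We derive them together, by Céa's argument. For finer results on the Lanczos method, see [8, Section 5.1] and [9].

**Lemma 3.1.** *Let $d$ be the exact solution of an inner system, $u$ its $m$th iterate, and $w=d-u$.*

(a) *For CG applied to a Hermitian positive definite matrix $B$, $\ \|B^{1/2}w\|\le\varphi_m(\kappa(B))\,\|B^{1/2}d\|$.*

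(b) *For Lanczos or CGNE applied to $Q$, $\ \|w\|\le\sigma_s(m)\,\|d\|$.*

**Proof.** Call a real polynomial $t$ *$m$-admissible* if $\deg t\le m$ and $t(0)=1$. On an interval $[a,\kappa a]$ with $a>0$, some such polynomial satisfies $|t|\le\varphi_m(\kappa)$. For $\kappa=1$ take $(1-\lambda/a)^m$. For $\kappa>1$ take the scaled Chebyshev polynomial

$$T_m\!\left(\frac{\kappa+1-2\lambda/a}{\kappa-1}\right)\Big/\,T_m\!\left(\frac{\kappa+1}{\kappa-1}\right).$$

Its numerator has modulus at most $1$ on the interval, and its denominator is $\frac12(\omega^m+\omega^{-m})$ with $\omega=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

For a Galerkin iterate and any $m$-admissible $t$, the vector $w-t(B)d=(I-t(B))B^{-1}r-u$ lies in $\mathcal K_m$. Hence (2.2) gives

$$\operatorname{Re}\,w^*Bw=\operatorname{Re}\,(t(B)d)^*Bw. \tag{3.2}$$

For Hermitian $B$, the Cauchy–Schwarz inequality turns (3.2) into $\|B^{1/2}w\|\le\|t(B)\|\,\|B^{1/2}d\|$. The Chebyshev choice of $t$ proves (a).

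For $B=Q$, the left side of (3.2) is $\alpha\|w\|^2$, so $\|w\|\le(\beta/\alpha)\|t(Q)\|\,\|d\|$. Take $t(\lambda)=t_0(\lambda(2\alpha-\lambda))$, where $t_0$ is the $\lfloor m/2\rfloor$-admissible Chebyshev choice for $[\alpha^2,\beta^2]$. Then $t(Q)=t_0(Q^*Q)$, which proves (b) for Lanczos.

For CGNE, apply (a) with $B=QQ^*$, noting that $\|B^{1/2}v\|=\|Q^*v\|$ and $\kappa(B)\le\beta^2/\alpha^2$. □

Now fix $k$ and denote the three successive outer errors by

$$e=x^*-x^{(k)},\qquad e'=x^*-x^{(k+\frac12)},\qquad e''=x^*-x^{(k+1)}.$$

The inner right-hand sides are $Ae$ and $Ae'$, so the inner errors are

$$f=P^{-1}Ae-y,\qquad g=Q^{-1}Ae'-z.$$

**Lemma 3.2.** *These errors satisfy*

$$e'=P^{-1}Q^*e+f,\qquad Qe''=Ne'+Qg. \tag{3.3}$$

**Proof.** We have $e'=e-y=P^{-1}(P-A)e+f$ and $Qe''=Qe'-Qz=(Q-A)e'+Qg$. Apply (2.1). □

## 4. Convergence analyses

### 4.1. Convergence of IHSS(CG, Lanczos)

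The first result is [2, Theorem 4.1].

**Theorem 4.1.** *Let $A$ be positive definite, let $\alpha>0$, and let $\{\mu_k\}$ and $\{\nu_k\}$ be sequences of positive integers. For every $x^{(0)}$, the IHSS(CG, Lanczos) iterates of Section 2 satisfy*

$$|||x^{(k+1)}-x^*|||\le(\sigma+\epsilon_k)\,|||x^{(k)}-x^*|||,$$

*where*

$$\epsilon_k=c_h(1+c_s)\big[(1+c_s)\sigma_h(\mu_k)\sigma_s(\nu_k)+c_s\sigma_h(\mu_k)+\sigma_s(\nu_k)\big].$$

*If $\sigma+\epsilon_k\le\bar\sigma<1$ for all $k$, then $x^{(k)}\to x^*$ with convergence factor at most $\bar\sigma$.*

For each $\alpha>0$, the last hypothesis holds whenever all $\mu_k$ and $\nu_k$ are sufficiently large. The theorem and its proof also apply unchanged to IHSS(CG, CGNE), with the CGNE value of $\sigma_s$.

### 4.2. Convergence of IHSS(CG, CGNE)

By (2.2) and the normality of $Q$, the inner errors of this method have the form

$$f=p_k(P)P^{-1}Ae,\qquad g=q_k(Q^*Q)Q^{-1}Ae'. \tag{4.1}$$

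Here $p_k$ and $q_k$ are the CG polynomials of the two inner iterations. They have degrees at most $\mu_k$ and $\nu_k$ and take the value $1$ at $0$.

**Theorem 4.2.** *Let $A$, $\alpha$, $\{\mu_k\}$ and $\{\nu_k\}$ be as in Theorem 4.1. For every $x^{(0)}$, the IHSS(CG, CGNE) iterates of Section 2 satisfy $x^{(k+1)}-x^*=M_k(x^{(k)}-x^*)$, where*

$$M_k=\big[Q^{-1}N+q_k(Q^*Q)Q^{-1}A\big]\big[P^{-1}Q^*+p_k(P)P^{-1}A\big]$$

*and*

$$|||M_k|||\le\big(\sigma+(1+c_h)\|q_k(Q^*Q)\|\big)\big(1+(1+c_s)\|p_k(P)\|\big). \tag{4.2}$$

*If the right side of (4.2) is at most $\bar\sigma<1$ for all $k$, then $x^{(k)}\to x^*$ with convergence factor at most $\bar\sigma$.*

Multiplied out, $M_k$ is the matrix of [2, Theorem 4.4], and (4.2) is exactly the bound of [2, Theorem 4.6].

### 4.3. The optimal parameter

The shift $\alpha=\sqrt{\lambda_-\lambda_+}$ minimizes $\sigma$ [1]. For this shift the two lemmas give a further estimate, which is not needed for Theorems 4.1 and 4.2. Choose $\rho_s\ge\|S\|$ and put

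$$\kappa_h=\frac{\lambda_+}{\lambda_-},\qquad \kappa_{h,s}=1+\frac{\rho_s^2}{\lambda_-\lambda_+},\qquad \xi=\sqrt{\kappa_h},\qquad c=\frac{\xi\sqrt{\kappa_{h,s}}}{\xi+1}.$$

**Theorem 4.3.** *Let $A$ be positive definite and $\alpha=\sqrt{\lambda_-\lambda_+}$, so that $\sigma=(\xi-1)/(\xi+1)$. At step $k$, set $\eta_h=\varphi_{\mu_k}(\xi)$. Set $\eta_s=\sqrt{\kappa_{h,s}}\,\varphi_{\lfloor\nu_k/2\rfloor}(\kappa_{h,s})$ for Lanczos and $\eta_s=\varphi_{\nu_k}(\kappa_{h,s})$ for CGNE. Then both iterations of Section 2 satisfy*

$$|||x^{(k+1)}-x^*|||\le(\sigma+c\,\eta_s)(1+\xi\eta_h)\,|||x^{(k)}-x^*|||. \tag{4.3}$$

*If the factor in (4.3) is less than $1$ for every $k$, then its supremum is less than $1$ and $x^{(k)}\to x^*$.*

The factor in (4.3) exceeds $\sigma$ by $\sigma\xi\eta_h+c\eta_s+c\xi\eta_h\eta_s$. For Lanczos, the corresponding excess in [2, Theorem 4.2] is

$$\xi\big(\sqrt{\kappa_{h,s}}\,\sigma\xi\eta_h+c\eta_s+c\xi\eta_h\eta_s\big),$$

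which is at least $\sqrt{\kappa_h}$ times as large.

For CGNE, the factor in [2, Theorem 4.7] is that of (4.3) with $1+c$ in place of $c$. The resulting error estimate and convergence statement therefore follow from Theorem 4.3. In [2] the factor is also asserted to bound the matrix norm $|||M_k|||$, and that assertion is false (Example 5.2).

## 5. Examples

The proofs do not use the following examples. They explain where we depart from [2].

**Example 5.1.** Lemma 3.2 of [2] asserts that CG satisfies $\|w\|\le\sigma_h(m)\|d\|$. Take $P=\operatorname{diag}(4,9)$, $d=(3,2)^T$ and $m=1$. The step length is $13/97$, and $w=(135,-40)^T/97$. Thus

$$\frac{\|w\|^2}{\|d\|^2}=\frac{1525}{9409}>\frac4{25}=\sigma_h(1)^2.$$

**Example 5.2.** Take $A=\operatorname{diag}(1,16)$ with exact spectral bounds, $\alpha=4$, $e=(1,0)^T$ and $\mu_k=\nu_k=1$. Then $p_k(\lambda)=1-\lambda/5$ and $q_k(Q^*Q)=0$, so $M_k=\operatorname{diag}(3/5,\,33/5)$. The bound for $|||M_k|||$ in [2, Theorem 4.7] is $11/5$. The reason for the failure is that a CG polynomial is adapted to one right-hand side and need not be small on the whole spectrum.

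**Example 5.3.** Take $A=\operatorname{diag}(2,4)$ with exact spectral bounds, $\alpha=3$, $b=(1,1)^T$, $x^{(0)}=0$, $\mu_0=1$ and $\nu_0=2$. Then $y=b/6$. If the second right-hand side is replaced by $Q^*y$, then $z=y$. The error passes from $(\frac12,\frac14)^T$ to $(\frac16,-\frac1{12})^T$, a norm ratio of $\frac13$. However,

$$\sigma+\epsilon_0=\tfrac15+\tfrac4{15}\big(12-2\sqrt{35}\big)<\tfrac14 .$$

## 6. Conclusion and remarks

The two main convergence theorems of [2] follow, with unchanged constants, from the Galerkin identity (3.2) and the recursion (3.3). No earlier convergence theorem for HSS or for an inner solver is required.

The recursion also covers arbitrary inner solvers with residual tolerances. If $\|Pf\|\le\varepsilon\|Ae\|$ and $\|Qg\|\le\eta\|Ae'\|$, it gives

$$\|Pe'\|\le(1+\varepsilon\|AQ^{-1}\|)\,|||e|||,\qquad |||e''|||\le(\sigma+\eta\|AP^{-1}\|)\,\|Pe'\|.$$

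Product bounds of this kind go back to [1, Section 3], and the forms of (4.2) and (4.3) follow that model.

## 7. Appendix

**Proof of Theorem 4.1.** Write $\delta=|||e|||$, $\sigma_h=\sigma_h(\mu_k)$ and $\sigma_s=\sigma_s(\nu_k)$. Lemma 3.1(a) with $d=P^{-1}Ae$, followed by (3.1), gives

$$\beta\|f\|\le\beta\|P^{-1/2}\|\,\sigma_h\|P^{-1/2}Ae\|\le c_h\sigma_h\|Ae\|\le c_h(1+c_s)\sigma_h\,\delta. \tag{7.1}$$

Lemma 3.1(b) with $d=Q^{-1}Ae'$, followed by (3.1) and (3.3), gives

$$\|Qg\|\le(1+c_s)\sigma_s\,\beta\|e'\|\le(1+c_s)\sigma_s\big(c_h\delta+\beta\|f\|\big).$$

By (3.3), $Qe''=NP^{-1}Q^*e+Nf+Qg$. Hence

$$|||e''|||\le\sigma\delta+c_s\,\beta\|f\|+(1+c_s)\sigma_s\big(c_h\delta+\beta\|f\|\big).$$

Inserting (7.1) gives $|||e''|||\le(\sigma+\epsilon_k)\delta$. The convergence statement follows by induction on $k$. □

**Proof of Theorem 4.2.** Substituting (4.1) into (3.3) gives $e''=M_ke$. Since $Q$ commutes with $q_k(Q^*Q)$ and $P$ commutes with $p_k(P)$,

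$$QM_kQ^{-1}=\big[NP^{-1}+q_k(Q^*Q)AP^{-1}\big]\big[Q^*Q^{-1}+p_k(P)AQ^{-1}\big].$$

Now (4.2) follows from (3.1) and $\|Q^*Q^{-1}\|=1$, and convergence follows by induction. □

**Proof of Theorem 4.3.** Keep the abbreviations $\delta,\sigma_h,\sigma_s$. Expanding the products verifies

$$2\alpha A=PQ-NQ^*=QP-Q^*N,$$

where the first equality is the familiar splitting behind the HSS preconditioner [4]. The matrix $Q^*Q^{-1}=Q^{-1}Q^*$ is unitary and $P^{-1}N=NP^{-1}$. Therefore

$$\|P^{-1}AQ^{-1}\|,\ \|Q^{-1}AP^{-1}\|\le\tau:=\frac{1+\sigma}{2\alpha}.$$

Lemmas 3.1 and 3.2 now give

$$\|Pe'\|\le\delta+\|Pf\|\le\delta+\|P\|\,\sigma_h\|P^{-1}Ae\|\le(1+\tau\|P\|\sigma_h)\,\delta,$$

$$|||e''|||\le\sigma\|Pe'\|+\beta\sigma_s\|Q^{-1}Ae'\|\le(\sigma+\tau\beta\sigma_s)\,\|Pe'\|.$$

For the given shift, $\lambda_-=\alpha/\xi$ and $\lambda_+=\alpha\xi$, so

$$\tau=\frac{\xi}{\alpha(\xi+1)},\qquad \|P\|\le\alpha(\xi+1),\qquad \kappa(P)\le\xi,\qquad \beta\le\alpha\sqrt{\kappa_{h,s}}.$$

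Thus $\tau\|P\|\le\xi$, $\tau\beta\le c$, $\sigma_h\le\eta_h$ and $\sigma_s\le\eta_s$, which proves (4.3).

The factor in (4.3) is non-increasing in each of $\mu_k$ and $\nu_k$. A set of pairs of positive integers has only finitely many componentwise minimal elements, so the supremum of the factor over $k$ is attained. This proves the last assertion. □
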